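\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KN}{K_{\mathrm{Nys}}}
\newcommand{\KL}{K_{\mathrm{LCN}}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\dist}{dist}

\title{When Is the Nystr\"om Error Local? Dimension Parity,\\
Lifted Landmarks, and Negative Entries in LCN-Sinkhorn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locally corrected Nystr\"om (LCN) accelerates entropy-regularized optimal transport by combining a Nystr\"om approximation of the kernel $e^{-\|x-y\|/\lambda}$ with exact entries for near neighbors. This presumes that the Nystr\"om error is concentrated on near pairs. We show that how well this holds depends on the parity of the dimension $d$. The error decays exponentially with distance for odd $d$, but only with power $2d+1$ for even $d$, and no placement of landmarks in $\R^d$ improves this power. The obstruction disappears if the landmarks may leave the data space. With at most one extra coordinate, any $n$ points in any fixed dimension admit an LCN approximation with error $\varepsilon$ that uses $\sqrt n\,\mathrm{polylog}(1/\varepsilon)$ landmarks and neighbors. For a grid of even dimension and error $n^{-4}$, the extra coordinate lowers the optimal budget from $\Theta(n)$ to $\tilde\Theta(\sqrt n)$. Our bounds extend to entrywise relative error, and hence to the Sinkhorn plan and distance. Finally, for grid landmarks in every dimension $d\ge2$, we show that negative entries appear at arbitrarily large distances once $\lambda$ falls below a constant fraction of the landmark spacing.
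\end{abstract}

\section{Introduction}

The Sinkhorn algorithm \citep{cuturi} repeatedly multiplies vectors by a dense kernel matrix. \citet{altschuler} proposed replacing this matrix by a Nystr\"om approximation based on $l$ landmarks. \citet{gasteiger} obtained much better results by additionally restoring the exact entries for about $k$ near neighbors of each point. They called this method locally corrected Nystr\"om (LCN).

Their analysis concerns the kernel $e^{-\|x-y\|/\lambda}$. It shows that on uniform data the Nystr\"om error is large at the nearest neighbors, and that LCN is accurate on well-separated clusters. It does not say how much error remains on unclustered data once the neighbors have been corrected. This remainder is the error of LCN. We therefore ask: \emph{How far does the Nystr\"om error reach, and can a good choice of landmarks shorten its reach?}

The answer depends on whether the dimension is odd or even. In odd dimensions the kernel is the Green's function of a differential operator, so a layer of landmarks can shield one region from another. In even dimensions the operator is nonlocal, and we prove that a polynomial amount of error gets past every arrangement of landmarks. However, the kernel matrix of a planar data set does not change when we view the plane as a subset of $\R^3$. It therefore pays to put landmarks above and below the plane, where there is no data. Our contributions are as follows.
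\begin{itemize}
\item A \textbf{sharp decay law} for the Nystr\"om error with scattered landmarks in even dimensions, and a \textbf{matching lower bound for all landmark sets}. On a grid of $n$ points, the best LCN error is of order $l^{-1/d}(1+kl/n)^{-2-1/d}$.
\item \textbf{Lifted LCN}, which attains error $\varepsilon$ with $kl=n\,\mathrm{polylog}(1/\varepsilon)$. It makes no assumption on the spacing or distribution of the data, and one set of landmarks serves all $\lambda$.
\item A \textbf{positivity threshold}. For grid landmarks with spacing $h$ and $d\ge2$, the approximation is positive if $\lambda\ge Ch$. If $\lambda\le ch$, it has negative entries beyond every correction radius, even in exact arithmetic.
\end{itemize}

\section{Locally corrected Nystr\"om}

\textbf{Entropy-regularized optimal transport.} Let $X_{\mathrm p},X_{\mathrm q}\subset\R^d$ be finite sets whose union $X$ has $n$ points and diameter $\rho$. Let $\bm p,\bm q$ be positive probability vectors on them, and let $\bm C$ be the matrix of Euclidean distances. The Sinkhorn distance $d^\lambda$ is the minimum of $\langle\bm P,\bm C\rangle-\lambda H(\bm P)$ over all couplings $\bm P$ of $\bm p$ and $\bm q$, where $H$ is the entropy. The minimizer $\bar{\bm P}$ is obtained by scaling the rows and columns of the kernel
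\[
K(x,y)=e^{-\|x-y\|/\lambda}.
\]

\textbf{Nystr\"om error.} For a finite landmark set $L$ we write
\[
\KN(x,y)=K(x,L)K(L,L)^{-1}K(L,y),\qquad E_L=K-\KN .
\]
For infinite $L$ we define $\KN(\cdot,y)$ as the orthogonal projection of $K(\cdot,y)$ onto the closed span of the functions $K(\cdot,a)$, $a\in L$, in the reproducing kernel Hilbert space of $K$. We call $L$ \emph{$h$-dense in $\Omega$} if every point of $\Omega$ is within distance $h$ of $L$.

\textbf{Local corrections.} The matrix $\KL$ equals $K$ on a set of corrected pairs and $\KN$ elsewhere. Its error is thus $E_L$, restricted to the uncorrected pairs. LCN-Sinkhorn scales $\KL$ in place of $K$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. The same holds for the constants implied by $\cO$ and $\asymp$. We write $B(x,r)$ for a closed ball.

\section{Lifted LCN}\label{sec:lifted}

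Let $D=d$ if $d$ is odd and $D=d+1$ if $d$ is even. In the second case we append a zero coordinate to every data point, which leaves the transport problem unchanged. The construction has two integer parameters $k,t\ge2$.

\textbf{Screens.} Given an axis-parallel cube $Q\subset\R^D$ with half side length $R$, let $2Q$ be the concentric cube of twice the size. A \emph{screen} for $Q$ is a regular grid of spacing $R/t$ that fills $2Q$. It has $(4t+1)^D$ points, whatever the size of $Q$.

\textbf{Choosing landmarks and neighbors.} We place the screens by quorum clustering \citep{carmi}. Initially all data points are active. While at least $k$ points are active, we do the following.
\begin{enumerate}
\item Take a smallest closed axis-parallel cube $Q$, centered in $\R^d$, that contains at least $k$ active points.
\item Add a screen for $Q$ to the landmarks.
\item Correct all pairs, in both orders, of an active point in $Q$ and an active point in $2Q$.
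\item Deactivate the points in $Q$.
\end{enumerate}
At the end we correct all pairs of points that are still active. We then use the ordinary LCN formula with these landmarks and pairs.

\section{Theoretical analysis}

\textbf{Decay of the Nystr\"om error.} We first bound the error relative to the kernel entry it perturbs. The landmarks only have to be dense near the two points. All proofs are in Apps.~\ref{app:prelim} to~\ref{app:negative}.

\begin{theorem}\label{th:decay}
Let $x,y\in\R^d$ and $r=\|x-y\|$. Let $L\subset\R^d$ be $h$-dense in $B(x,2r)$, and let $\lambda\ge Ch$. Then
\begin{equation}\label{eq:decay}
\frac{|E_L(x,y)|}{K(x,y)}\le C\,\frac h\lambda\cdot
\begin{cases}
e^{-cr/h}&\text{if $d$ is odd},\\[2pt]
(1+r/h)^{-(2d+1)}(1+r/\lambda)^d&\text{if $d$ is even}.
\end{cases}
\end{equation}
\end{theorem}

For evenly spread landmarks, the second bound is attained at every location and every large distance.

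\begin{proposition}\label{prop:attained}
Let $d$ be even and $\lambda\ge Ch$. Let $L$ be $h$-dense in $\R^d$, with landmarks at least $h$ apart. There is a constant $M=M(d)$ such that, whenever $r=\|x-y\|\ge3Mh$, the mean of $|E_L|/K$ over $B(x,Mh)\times B(y,Mh)$ is at least $c$ times the right-hand side of \eqref{eq:decay}.
\end{proposition}

\textbf{Arbitrary landmarks.} One might hope to avoid this tail with uneven landmarks, for instance by building dense walls or by optimizing their positions for the given data. The next result rules this out. Let $X_n$ be the grid $s\Z^d\cap[0,1)^d$, where $1/s$ is an integer and $n=s^{-d}$.

\begin{theorem}\label{th:lower}
Let $d$ be even, $1\le l\le cn$ and $h=l^{-1/d}$. Let $r\ge0$ satisfy $r+h\le c\min(1,\lambda)$. For every set $L\subset\R^d$ of at most $l$ landmarks there are $x,y\in X_n$ with $\|x-y\|>r$ and
\[
|E_L(x,y)|\ge c\,\frac h\lambda\Big(1+\frac rh\Big)^{-(2d+1)}.
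\]
\end{theorem}

This covers uniform sampling, leverage score sampling, $k$-means and $k$-means++, since all of them return landmarks in $\R^d$.

\textbf{Lifted landmarks.} Lifted LCN is not subject to this bound. Its guarantee holds for all data sets and does not depend on the ratio of the largest to the smallest distance.

\begin{theorem}\label{th:lifted}
Let $X\subset\R^d$ be any set of $n$ points, $2\le k\le n$ and $0<\varepsilon\le\frac12$. With $t=\lceil C\log(1/\varepsilon)\rceil$, lifted LCN corrects $\cO(nk)$ pairs, uses
\[
l=\cO\Big(\frac nk\log^D\frac1\varepsilon\Big)
\]
landmarks in $\R^D$, and satisfies $|\KL-K|\le\varepsilon$ on $X\times X$ for all $\lambda>0$ simultaneously. For a given $\lambda$, adding $\cO((1+\rho/\lambda)^D)$ landmarks yields $|\KL-K|\le\varepsilon K$ on $X\times X$.
\end{theorem}

Together these results determine what the extra coordinate is worth.

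\begin{corollary}\label{cor:budget}
Fix $d$ and $\lambda$, and let constants depend on both. Let $X_{\mathrm p}=X_{\mathrm q}=X_n$ with $n$ large, and correct the $k$ nearest neighbors of each point, counting the point itself.
\begin{enumerate}
\item[(a)] Let $d$ be even, $C\le l\le cn$ and $1\le k\le cn$. The infimum of $\max|\KL-K|$ over all sets of at most $l$ landmarks in $\R^d$ is $\asymp l^{-1/d}(1+kl/n)^{-2-1/d}$.
\item[(b)] Let $b$ be the least value of $k+l$ that permits $\max|\KL-K|\le n^{-4}$. If $d$ is even and the landmarks lie in $\R^d$, then $b\asymp n$. If the landmarks may lie in $\R^D$, then $c\sqrt n\le b\le C\sqrt n\log^{D/2}n$ for every $d$.
\end{enumerate}
\end{corollary}

\textbf{Sinkhorn error.} Relative errors pass directly to the transport problem. This is a standard stability property \citep[cf.][]{altschuler}.

\begin{proposition}\label{prop:sinkhorn}
If $|\KL-K|\le\varepsilon K$ entrywise and $\varepsilon\le\frac12$, then the converged output of LCN-Sinkhorn satisfies $\|\bar{\bm P}_{\mathrm{LCN}}-\bar{\bm P}\|_1\le2\varepsilon$ and $|d^\lambda_{\mathrm{LCN}}-d^\lambda|\le2\lambda\varepsilon$.
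\end{proposition}

Theorem~3 of \citet{gasteiger} instead asks for an absolute error below $e^{-\rho/\lambda}$. Between landmarks at spacing $h\le\lambda$ the Nystr\"om error is of order $h/\lambda$ (Lemma~\ref{lem:diag}), so without corrections this calls for a spacing that is exponentially small in $\rho/\lambda$. By Theorem~\ref{th:decay} and Proposition~\ref{prop:sinkhorn}, the spacing $h=c\varepsilon\lambda$ is already enough, in both parities.

\textbf{Negative entries.} \citet{gasteiger} report that LCN-Sinkhorn breaks down at small $\lambda$, and name floating point problems and negative entries as causes. Theorem~\ref{th:decay} shows that $\KN>0$ everywhere if $L$ is $h$-dense in $\R^d$ and $\lambda\ge Ch$. This threshold has the right order, and below it local corrections cannot restore positivity.

\begin{theorem}\label{th:negative}
Let $d\ge2$, $L=h\Z^d$ and $\lambda\le ch$. For every $r$ there are $x,y\in\R^d$ with $\|x-y\|>r$ and $\KN(x,y)<0$. This entry stays negative if $L$ is replaced by $L\cap B(0,R)$ for any sufficiently large $R$.
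\end{theorem}

\section{Related work}

\textbf{Sparse plus low-rank approximation.} Close relatives of LCN are used for Gaussian processes \citep{snelson,sang}, attention \citep{chen} and transport plans \citep{liu}. \citet{peyre} identifies positivity as a central difficulty of low-rank Sinkhorn methods. \citet{huntsman} report that plain Nystr\"om approximates the exponential kernel poorly, and \citet{bucci} analyze the effect of rounding errors on the Nystr\"om method.

\textbf{Screening.} In statistics, $E_L$ is the covariance of a Gaussian field conditioned on its values at $L$, and its decay is a form of the screening effect \citep{stein}. For differential operators of integer order and evenly spread points, exponential decay was proved for Lagrange functions by \citet{hangelbroek} and for Cholesky factors by \citet{schaefer}. The odd case of Theorem~\ref{th:decay} is a local version of these results. Its proof is the cutoff argument used there and by \citet{malqvist}, and we claim no novelty for it. That argument does not apply to our kernel in even dimensions, where the order is fractional.

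\textbf{Dimension parity.} \citet{mckean} showed that L\'evy's Brownian motion has a Markov property exactly in odd dimensions. For interpolation on an infinite regular grid with the radial function $\|x\|$, the cardinal functions decay exponentially in odd dimensions and algebraically in even ones \citep{madych,buhmann}. These are the closest precedents for our dichotomy. To our knowledge, the sharp rate for scattered landmarks, the lower bound for all landmark sets, the guarantee for arbitrary data by lifting, and Theorem~\ref{th:negative} are new. Our upper bound in even dimensions uses the conjugation method of \citet{combes} and is in the spirit of \citet{jaffard}.

\textbf{Auxiliary dimensions and points.} Adding a dimension to make an operator local is the idea behind Hadamard's method of descent and the extension of \citet{caffarelli}. Auxiliary points away from the data are used in kernel-independent fast multipole methods \citep{ying}. Those methods compress each far block separately, whereas LCN has a single global projection.

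\section{Conclusion}

For the kernel $e^{-\|x-y\|/\lambda}$, the Nystr\"om error is exponentially local in odd dimensions. In even dimensions it has a polynomial tail that no landmarks in the data space can remove. One extra coordinate removes the tail and yields high accuracy on arbitrary data with about $\sqrt n$ landmarks and neighbors. At small regularization, grid landmarks produce negative entries at all ranges, so neighbors cannot make up for a grid that is too coarse.

\begin{thebibliography}{99}\small
\bibitem[Altschuler et~al.(2019)]{altschuler} J.~Altschuler, F.~Bach, A.~Rudi, and J.~Niles-Weed. Massively scalable Sinkhorn distances via the Nystr\"om method. In \emph{NeurIPS}, 2019.
\bibitem[Bucci et~al.(2025)]{bucci} A.~Bucci, Y.~Nakatsukasa, and T.~Park. Numerical stability of the Nystr\"om method. arXiv:2511.15583, 2025.
\bibitem[Buhmann(1990)]{buhmann} M.~D. Buhmann. Multivariate cardinal interpolation with radial-basis functions. \emph{Constr. Approx.}, 6, 1990.
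\bibitem[Caffarelli \& Silvestre(2007)]{caffarelli} L.~Caffarelli and L.~Silvestre. An extension problem related to the fractional Laplacian. \emph{Comm. Partial Differential Equations}, 32, 2007.
\bibitem[Carmi et~al.(2005)]{carmi} P.~Carmi, S.~Dolev, S.~Har-Peled, M.~J. Katz, and M.~Segal. Geographic quorum system approximations. \emph{Algorithmica}, 41, 2005.
\bibitem[Chen et~al.(2021)]{chen} B.~Chen, T.~Dao, E.~Winsor, Z.~Song, A.~Rudra, and C.~R\'e. Scatterbrain: Unifying sparse and low-rank attention approximation. In \emph{NeurIPS}, 2021.
\bibitem[Combes \& Thomas(1973)]{combes} J.-M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
\bibitem[Cuturi(2013)]{cuturi} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In \emph{NeurIPS}, 2013.
\bibitem[Gasteiger et~al.(2021)]{gasteiger} J.~Gasteiger, M.~Lienen, and S.~G\"unnemann. Scalable optimal transport in high dimensions for graph distances, embedding alignment, and more. In \emph{ICML}, 2021.
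\bibitem[Hangelbroek et~al.(2010)]{hangelbroek} T.~Hangelbroek, F.~J. Narcowich, and J.~D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, 42, 2010.
\bibitem[Huntsman et~al.(2026)]{huntsman} S.~Huntsman, J.~Thomas, and C.~Ukawu. Scalably computing metric magnitude. arXiv:2607.23354, 2026.
\bibitem[Jaffard(1990)]{jaffard} S.~Jaffard. Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7, 1990.
\bibitem[Liu et~al.(2021)]{liu} W.~Liu, C.~Zhang, N.~Zheng, and H.~Qian. Approximating optimal transport via low-rank and sparse factorization. arXiv:2111.06546, 2021.
\bibitem[Madych \& Nelson(1990)]{madych} W.~R. Madych and S.~A. Nelson. Polyharmonic cardinal splines. \emph{J. Approx. Theory}, 60, 1990.
\bibitem[M{\aa}lqvist \& Peterseim(2014)]{malqvist} A.~M{\aa}lqvist and D.~Peterseim. Localization of elliptic multiscale problems. \emph{Math. Comp.}, 83, 2014.
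\bibitem[McKean(1963)]{mckean} H.~P. McKean. Brownian motion with a several-dimensional time. \emph{Theory Probab. Appl.}, 8, 1963.
\bibitem[Peyr\'e(2025)]{peyre} G.~Peyr\'e. Optimal transport for machine learners. arXiv:2505.06589, 2025.
\bibitem[Sang \& Huang(2012)]{sang} H.~Sang and J.~Z. Huang. A full scale approximation of covariance functions for large spatial data sets. \emph{J. R. Stat. Soc. B}, 74, 2012.
\bibitem[Sch\"afer et~al.(2021)]{schaefer} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19, 2021.
\bibitem[Snelson \& Ghahramani(2007)]{snelson} E.~Snelson and Z.~Ghahramani. Local and global sparse Gaussian process approximations. In \emph{AISTATS}, 2007.
\bibitem[Stein(2002)]{stein} M.~L. Stein. The screening effect in kriging. \emph{Ann. Statist.}, 30, 2002.
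\bibitem[Widder(1941)]{widder} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\bibitem[Ying et~al.(2004)]{ying} L.~Ying, G.~Biros, and D.~Zorin. A kernel-independent adaptive fast multipole algorithm in two and three dimensions. \emph{J. Comput. Phys.}, 196, 2004.
\end{thebibliography}

\appendix

\section{Complexity analysis}

Given $l\le n$ landmarks and $\cO(nk)$ corrected pairs, inverting $K(L,L)$ takes time $\cO(l^3)$. Computing $K(L,L)^{-1}K(L,X_{\mathrm q})$ and the corrections takes time $\cO(nl^2+nkl)$. After that, the memory and the time per Sinkhorn iteration are $\cO(n(k+l))$. With $k\asymp\sqrt n\log^{D/2}(1/\varepsilon)$, Theorem~\ref{th:lifted} bounds both by
\[
\cO\big(n^{3/2}\log^{D/2}(1/\varepsilon)+n(1+\rho/\lambda)^D\big)
\]
at relative error $\varepsilon$. We have not tried to optimize the preprocessing.

\section{Limitations}

Our constants grow rapidly with $d$, so the results do not explain the behavior of LCN with a few dozen landmarks in hundreds of dimensions. They describe what the LCN format can achieve. In fixed dimension and at fixed $\lambda$, hierarchical formats multiply by the kernel matrix faster. We assume exact arithmetic and report no experiments.

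Theorem~\ref{th:lower} allows all landmarks, but only bounds the error of LCN when the corrected pairs lie within distance $r$. We do not treat arbitrary landmarks together with arbitrary correction patterns. We do not claim that the power of the logarithm in Theorem~\ref{th:lifted} is optimal. Theorem~\ref{th:negative} is proved only for grid landmarks.

\section{Notes on the kernel}\label{app:prelim}

Let $m=(d+1)/2$ and $\mu=1/\lambda$. For $\zeta\in\mathbb C^d$ with $\|\operatorname{Re}\zeta\|<\mu$, the classical formula for the Poisson kernel gives
\begin{equation}\label{eq:fourier}
\hat K(\zeta):=\int e^{-\mu\|z\|+\zeta\cdot z}\,dz=c_d\,\mu\,(\mu^2-\zeta\cdot\zeta)^{-m},\qquad c_d>0 .
\end{equation}
Hence $\lambda K$ is the reproducing kernel of the Sobolev space $H^m(\R^d)$ with the inner product
\[
\langle f,g\rangle=\int f\,\cL g,\qquad \cL=c_d^{-1}(\mu^2-\Delta)^m .
\]
The orthogonal complement of the functions $K(\cdot,a)$, $a\in L$, is $V_L=\{f\in H^m: f|_L=0\}$. Therefore $G_L:=\lambda E_L$ is the reproducing kernel of $V_L$:
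\begin{equation}\label{eq:repro}
G_L(\cdot,y)\in V_L,\qquad \langle f,G_L(\cdot,y)\rangle=f(y)\quad\text{for all }f\in V_L .
\end{equation}
In particular $G_L$ is bounded and positive semi-definite. Multiplying all lengths, including $\lambda$, by a common factor preserves $E_L$ and multiplies $G_L$ by that factor. We may thus choose the unit of length freely. A \emph{bump} is a translated and dilated copy of a fixed smooth function $\psi\ge0$ with $\psi(0)=1$ and support in the open unit ball.

\textbf{The tail of $\cL$.} For $\operatorname{Re}\alpha>0$, the operator $(\mu^2-\Delta)^{-\alpha}$ is convolution with
\[
\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-\mu^2t}(4\pi t)^{-d/2}e^{-\|z\|^2/4t}\,dt .
\]
Away from $z=0$ this continues analytically to $\alpha=-m$. The integral is then a multiple of $(\mu/\|z\|)^{d+1/2}\mathsf K_{d+1/2}(\mu\|z\|)$, where $\mathsf K_\nu$ is the modified Bessel function. Recall that $u^{d+1/2}\mathsf K_{d+1/2}(u)$ equals $e^{-u}$ times a polynomial of degree $d$ with positive coefficients. For even $d$ we have $1/\Gamma(-m)\neq0$. So in this case the convolution kernel of $\cL$ agrees away from the origin with a function $J$ of constant sign, and
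\begin{equation}\label{eq:J}
|J(z)|\asymp\|z\|^{-(2d+1)}(1+\mu\|z\|)^d\,e^{-\mu\|z\|}.
\end{equation}

The following two lemmas hold in every dimension.

\begin{lemma}\label{lem:diag}
We have $c\min(\dist(x,L),\lambda)\le G_L(x,x)\le2\dist(x,L)$. If $\|x-y\|\le G_L(x,x)/8$, then $G_L(x,y)\ge G_L(x,x)/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:repro}, $G_L(x,x)$ is the supremum of $f(x)^2/\langle f,f\rangle$ over $f\in V_L$. Every $f\in H^m$ satisfies
\[
|f(x)-f(y)|^2\le2\lambda(1-K(x,y))\langle f,f\rangle\le2\|x-y\|\,\langle f,f\rangle .
\]
Taking $y\in L$ gives the upper bound, and taking $f=G_L(\cdot,x)$ gives the last claim. For the lower bound, the bump at $x$ of radius $u=\min(\dist(x,L),\lambda)$ lies in $V_L$ and has squared norm at most $Cu^{d-2m}=C/u$.
\end{proof}

Let $|f|_{H^m(Q)}$ denote the top-order seminorm on a cube $Q$, in the Slobodeckij sense if $m$ is not an integer.

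\begin{lemma}\label{lem:sampling}
There is $h_0=h_0(d)\in(0,1)$ with the following property. If $L$ is $h_0$-dense in a unit cube $Q$, then $\|f\|_{H^m(Q)}\le C|f|_{H^m(Q)}$ for all $f\in V_L$. If $L$ is $h_0$-dense in $\R^d$, then $\|f\|_{H^m}^2\le C\langle f,f\rangle$ for all $f\in V_L$.
\end{lemma}
\begin{proof}
Every point of $Q$ is within $Ch_0$ of a landmark inside $Q$. The embedding $H^m(Q)\subset C^{1/2}(Q)$ gives
\[
\|f\|_{L^2(Q)}\le Ch_0^{1/2}\|f\|_{H^m(Q)}.
\]
Insert this into $\|f\|_{H^m(Q)}\le C(\|f\|_{L^2(Q)}+|f|_{H^m(Q)})$ and take $h_0$ small. For the second claim, sum over a tiling by unit cubes. This gives $\|f\|_{L^2}^2\le C|f|^2_{H^m(\R^d)}$, and $|f|^2_{H^m(\R^d)}\le C\langle f,f\rangle$ holds for every $\mu$.
\end{proof}

\section{Proof of Theorem~\ref{th:decay}}

\textbf{Odd dimensions.} We first show that a screen works regardless of $\lambda$ and of all other landmarks.

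\begin{lemma}\label{lem:screen}
Let $d$ be odd, let $Q$ be an axis-parallel cube of half side length $R$, and let $L$ be $h$-dense in $2Q$. For all $\lambda>0$, all $x\in Q$ and all $y$ outside the interior of $2Q$,
\[
|E_L(x,y)|\le Ce^{-cR/h}\sqrt{E_L(x,x)E_L(y,y)} .
\]
\end{lemma}
\begin{proof}
Center $Q$ at the origin and take $\min(\lambda,h/h_0)$ as the unit of length. Then $\mu\le1$ and $h\ge h_0$, and one of the two is an equality. It suffices to prove the bound with $e^{-cR}$. We may assume $R\ge3$, since otherwise the Cauchy--Schwarz inequality suffices.

Since $m$ is an integer, $\langle f,g\rangle=\int\sigma(f,g)$ with
\[
\sigma(f,g)=c_d^{-1}\sum_{i=0}^m\binom mi\mu^{2(m-i)}\,\nabla^if\cdot\nabla^ig .
\]
Let $u=G_L(\cdot,x)$ and $T_j=\int_{\|z\|_\infty>j}\sigma(u,u)\le G_L(x,x)$. For an integer $j\in[R,2R-1]$, the layer $A_j=\{j\le\|z\|_\infty\le j+1\}$ is a union of unit cubes in $2Q$. We have
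\[
\|u\|_{H^m(A_j)}^2\le C(T_j-T_{j+1}),
\]
trivially if $\mu=1$ and by Lemma~\ref{lem:sampling} if $h=h_0$.

Let $\eta$ be a smooth function that vanishes for $\|z\|_\infty\le j$, equals one for $\|z\|_\infty\ge j+1$, and has derivatives up to order $m$ bounded by $C$. Then $\eta u\in V_L$, and $\langle\eta u,u\rangle=\eta(x)u(x)=0$ by \eqref{eq:repro}. Hence
\[
T_{j+1}=-\int_{A_j}\sigma(\eta u,u)\le C(T_j-T_{j+1}),
\]
that is, $T_{j+1}\le\frac C{C+1}T_j$. For the last admissible $j$ we obtain $T_j\le Ce^{-cR}G_L(x,x)$. With the corresponding $\eta$,
\[
u(y)^2=(\eta u)(y)^2\le\langle\eta u,\eta u\rangle\,G_L(y,y)\le CT_j\,G_L(y,y).\qedhere
\]
\end{proof}

To prove the odd case of the theorem, apply the lemma to the cube centered at $x$ with $R=r/(2\sqrt d)$. With Lemma~\ref{lem:diag} this gives $|E_L(x,y)|\le C(h/\lambda)e^{-cr/h}$. Since $\lambda\ge Ch$, dividing by $K(x,y)=e^{-r/\lambda}$ only changes the constant $c$.

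\textbf{Even dimensions.} Define
\[
w_h(z)=(1+\|z\|/h)^{-(2d+1)}(1+\mu\|z\|)^de^{-\mu\|z\|},\qquad w=w_1,\qquad \|f\|_*=\int|f(z)|e^{\mu\|z\|}\,dz .
\]
Our goal is $|G_L(x,y)|\le Ch\,w_h(x-y)$.

Let $\mu\le1$. Then $e^{\mu\|z\|}w(z)$ decreases in $\|z\|$, is at most $(1+\|z\|)^{-d-1}$, and grows by at most a factor $j^{2d+1}$ when $z$ is replaced by $z/j$. If $z$ is a sum of $j$ vectors, then one of them has length at least $\|z\|/j$, and their lengths add up to at least $\|z\|$. Consequently, if $|f_i|\le Aw$ for all $i$, then
\begin{equation}\label{eq:conv}
|f_1*\dots*f_j|\le A\,j^{2d+1}\,w\,\sum_{i}\prod_{i'\ne i}\|f_{i'}\|_* .
\end{equation}
In particular $w*w\le Cw$. Moreover, a bump $\psi_a$ centered at $a$ with radius $\asymp1$ satisfies
\begin{equation}\label{eq:bump}
|\cL\psi_a|\le Cw(\cdot-a).
\end{equation}
Near $a$ this follows by Fourier inversion, and away from $a$ it follows from \eqref{eq:J}.

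\begin{lemma}\label{lem:global}
Let $d$ be even, $L$ be $h$-dense in $\R^d$, and $\lambda\ge Ch$. Then $|G_L(x,y)|\le Ch\,w_h(x-y)$.
\end{lemma}
\begin{proof}
Choose units with $h=h_0$. We will fix a large constant $R=R(d)$, and until then no constant $C$ depends on $R$. The assumption on $\lambda$ allows us to take $\mu\le1/(2R)$. Split $\cL$ into a tail and a part of finite range,
\[
T=J\cdot\bm1_{\|z\|>R},\qquad \cL_Rf=\cL f-T*f .
\]
By \eqref{eq:J}, $\|T\|_*\le C\int_R^\infty t^{-d-2}(1+\mu t)^d\,dt\le CR^{-d-1}$.

\emph{Conjugating the part of finite range.} Let $\kappa_R$ be the convolution kernel of $\cL_R$, a distribution supported in $B(0,R)$. For $\theta\in\mathbb C^d$ with $\|\theta\|\le1/R$, let $\cL_R^\theta$ be convolution with $e^{\theta\cdot z}\kappa_R$. We claim that
\begin{equation}\label{eq:perturb}
\|\cL_R^\theta-\cL\|_{H^m\to H^{-m}}\le C/R .
\end{equation}
Write $\kappa_R=\kappa_1+J\bm1_{1<\|z\|\le R}$. The Fourier transform of $\kappa_1$ is bounded by $C(1+\|\xi\|)^{2m}$. Let $\eta$ be a smooth function of compact support that equals one near $B(0,1)$. The Fourier transform of $(e^{\theta\cdot z}-1)\eta$ is bounded by $C\|\theta\|(1+\|\xi\|)^{-2m-d-1}$. By convolving the two, that of $(e^{\theta\cdot z}-1)\kappa_1$ is bounded by $C\|\theta\|(1+\|\xi\|)^{2m}$. Furthermore $\int_{1<\|z\|\le R}|J||e^{\theta\cdot z}-1|\le C\|\theta\|$. Together with the bound on $T$ this proves \eqref{eq:perturb}.

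By Lemma~\ref{lem:sampling}, $\cL$ maps the complexification of $V_L$ onto its dual, and the inverse has norm at most $C$ with respect to $\|\cdot\|_{H^m}$. By \eqref{eq:perturb} the same holds for $\cL_R^\theta$ if $R$ is large. So for fixed $x$ there is a unique $u_\theta\in V_L$ with
\[
\int f\,\cL_R^\theta u_\theta=f(x)\quad\text{for all }f\in V_L .
\]
It is holomorphic in $\theta$ and satisfies $\|u_\theta\|_\infty\le C\|u_\theta\|_{H^m}\le C$. For purely imaginary $\theta$, multiplication by $e^{\theta\cdot(z-x)}$ preserves $V_L$, so uniqueness gives $u_\theta(z)=e^{\theta\cdot(z-x)}u_0(z)$. This identity extends to real $\theta$ by analytic continuation. Choosing $\theta$ parallel to $z-x$ yields
\[
|u_0(z)|\le\phi(z-x),\qquad\phi(z):=Ce^{-\|z\|/R}.
\]

\emph{Restoring the tail.} Test the equation for $u_0$ with $f=G_L(\cdot,y)$ and use \eqref{eq:repro}. This gives
\[
G_L(x,y)=u_0(y)-\int G_L(z,y)\,(T*u_0)(z)\,dz .
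\]
As $x$ was arbitrary, $|G_L(\cdot,y)|\le\phi(\cdot-y)+\phi*|T|*|G_L(\cdot,y)|$. We have $\|\phi\|_*\|T\|_*\le CR^dR^{-d-1}$, and we now fix $R$ so that this is at most $\frac12$. Since $G_L$ is bounded, we can iterate the inequality. Both $\phi$ and $|T|$ are at most $Cw$, so \eqref{eq:conv} gives
\[
|G_L(x,y)|\le\sum_{j\ge0}\big(\phi*(|T|*\phi)^{*j}\big)(x-y)\le C\sum_{j\ge0}(2j+1)^{2d+2}2^{-j}\,w(x-y)\le Cw(x-y).\qedhere
\]
\end{proof}

The next lemma compares $L$ with a denser set. We use it here to localize Lemma~\ref{lem:global}, and later to pass from integrals to data points.

\begin{lemma}\label{lem:refine}
Let $d$ be even, $L\cup Y$ be $h$-dense in $\R^d$, and $\lambda\ge Ch$. Suppose that each $a\in Y$ has distance at least $h/(1+\sqrt d)$ from $L$ and from the rest of $Y$. Then there are functions $\chi_a$ with $|\chi_a|\le Cw_h(\cdot-a)$ such that
\begin{equation}\label{eq:refine}
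G_L(x,y)-G_{L\cup Y}(x,y)=\sum_{a\in Y}\chi_a(x)G_L(a,y)=\sum_{a,b\in Y}\chi_a(x)G_L(a,b)\chi_b(y).
\end{equation}
\end{lemma}
\begin{proof}
Choose units with $h=h_0$, and let $\psi_a$ be the bump at $a$ of radius $h/(2+2\sqrt d)$. Let $\Pi$ be the orthogonal projection onto $V_{L\cup Y}^\perp$, and set
\[
\chi_a(x)=\Pi\psi_a(x)=\psi_a(x)-\int G_{L\cup Y}(x,z)\,\cL\psi_a(z)\,dz .
\]
The bound on $\chi_a$ follows from Lemma~\ref{lem:global}, \eqref{eq:bump} and $w*w\le Cw$.

For $u\in V_L$, the values $(u(a))_{a\in Y}$ are square summable by the Sobolev embedding on disjoint balls. So $\sum_au(a)\psi_a$ converges in $H^m$. It agrees with $u$ on $L\cup Y$, and hence $\Pi u=\sum_au(a)\chi_a$. Taking $u=G_L(\cdot,y)$ gives the first equality. Applied to the pair $(y,a)$, that equality reads $G_L(y,a)=\sum_b\chi_b(y)G_L(b,a)$, which gives the second.
\end{proof}

We can now prove the even case of the theorem. If $r\le h$, the claim follows from $|G_L(x,y)|\le2h$ (Lemma~\ref{lem:diag}). Otherwise choose units with $h=h_0$. Let $Y$ be a maximal set of points that are more than $h$ away from $L$ and from each other. Then $L\cup Y$ is $h$-dense in $\R^d$. The set $Y$ avoids $B(x,2r)$, so its points are at least $r$ away from both $x$ and $y$.

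For $z\in\{x,y\}$ and $a\in Y$, Lemma~\ref{lem:diag} gives $G_L(a,a)\le2(\|a-z\|+h)\le4\|a-z\|$. Since $Y$ is separated,
\[
\sum_{a\in Y}|\chi_a(z)|\sqrt{G_L(a,a)}\le Ce^{-\mu r/2}\sum_{a\in Y}\|a-z\|^{-2d-1/2}\le Ce^{-\mu r/2}r^{-d-1/2}.
\]
By positive semi-definiteness, the double sum in \eqref{eq:refine} is therefore at most $Ce^{-\mu r}r^{-(2d+1)}\le Cw(x-y)$ in absolute value. Lemma~\ref{lem:global} bounds $G_{L\cup Y}(x,y)$ in the same way.\qed

\section{Proof of Proposition~\ref{prop:attained}}

Both lower bounds rest on one identity. Let $[\cdot,\cdot]$ be a bilinear form, and split $g_i=g_i^\near+g_i^\far$ for $i=1,2$. If $[g_1,g_2^\near]=[g_1^\near,g_2]=0$, then expanding $[g_1-g_1^\near,g_2-g_2^\near]$ gives
\begin{equation}\label{eq:split}
[g_1^\near,g_2^\near]=[g_1^\far,g_2^\far]-[g_1,g_2].
\end{equation}

Choose units with $h=h_0$, and let $M\ge10$. An open ball of radius $h/2$ whose center is $h/2$ away from a landmark contains no landmark. So there are bumps $\psi_1,\psi_2\in V_L$ of radius $h/2$ with centers within $2h$ of $x$ and $y$, respectively. Let $g_i=\cL\psi_i$, and let $g_1^\near$ and $g_2^\near$ be their restrictions to $B(x,Mh)$ and $B(y,Mh)$. Define $[f,g]=\iint f(z)G_L(z,z')g(z')\,dz\,dz'$.

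By \eqref{eq:repro}, $[g_i,f]=\int\psi_if$. Hence \eqref{eq:split} applies. Since $J$ has constant sign,
\[
|[g_1,g_2]|=\Big|\iint\psi_1(z)J(z-z')\psi_2(z')\,dz\,dz'\Big|\ge c\,w(x-y).
\]
By \eqref{eq:bump} we have $\|g_i^\far\|_*\le C/M$, after translating $x$ or $y$ to the origin. Lemma~\ref{lem:global} and \eqref{eq:conv} with three factors give $|[g_1^\far,g_2^\far]|\le(C/M)\,w(x-y)$. These constants do not depend on $M$. For a large constant $M$, \eqref{eq:split} and $|g_i|\le C$ therefore show that the integral of $|G_L|$ over $B(x,Mh)\times B(y,Mh)$ is at least $c\,w(x-y)$. On this set $K\asymp K(x,y)$, which proves the claim.\qed

\section{Proof of Theorem~\ref{th:lower}}

Let $\delta\le1/10$ be a small constant, to be chosen depending only on $d$, and set $R=(r+h)/\delta^2$. The constants in the hypotheses are chosen after $\delta$. We may therefore assume $R\le\lambda$, $4R/\delta\le1$, and that $s/h=(l/n)^{1/d}$ is as small as we need.

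Divide $[0,1)^d$ into equal half-open cubes with side length between $4R/\delta$ and $8R/\delta$. One of them contains at most $l(8R/\delta)^d$ landmarks. Let $o$ be its center.

\textbf{Case 1: $L$ is not $\delta R$-dense in $B(o,R/\delta)$.} Then there is a grid point $x$, within $\sqrt d\,s$ of this ball, with $\dist(x,L)\ge\delta R/2$. For small $\delta$, Lemma~\ref{lem:diag} gives $G_L(x,x)\ge c\delta R\ge8(r+h)$. Take $y\in X_n$ with $r<\|x-y\|\le r+s$. The same lemma gives $G_L(x,y)\ge4h$, which is more than we claimed.

\textbf{Case 2: $L$ is $\delta R$-dense in $B(o,R/\delta)$.} For $h'\le R$, each of the two balls $B(o\pm3Re_1,R)$ contains at least $c(R/h')^d$ disjoint open balls of radius $h'$. With $h'=c\delta h$ this exceeds the number of landmarks in our cube. So each of the two contains a ball of radius $h'$ without landmarks. Let $z_1,z_2$ be the centers of these balls, so that $4R\le\|z_1-z_2\|\le8R$. Let $\psi_1,\psi_2\in V_L$ be the corresponding bumps, and let $g_i=\cL\psi_i$.

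From now on we take $h'$ as the unit of length. Write $\omega_s(z)=(1+\|z\|/s)^{-(2d+1)}$. Then $w_s\le C\omega_s$, and for $s\le1$ we have
\begin{equation}\label{eq:twoscale}
\omega_s*\omega_1\le Cs^d\,\omega_1 .
\end{equation}
For $\|z\|\le1$ this follows from $\int\omega_s\le Cs^d$. For $\|z\|>1$ we split the convolution according to which argument has length at least $\|z\|/2$, and use $\omega_s(z/2)\le Cs^{2d+1}\omega_1(z)$.

\emph{Passing to the grid.} Let $Y$ consist of the points of $s\Z^d$ at distance at least $s$ from $L$. Then $L\cup Y$ is $(1+\sqrt d)s$-dense in $\R^d$, so Lemmas~\ref{lem:global} and~\ref{lem:refine} apply at this scale. For $a\in Y$ and summable sequences $\alpha,\beta$ on $Y$ define
\[
\gamma_i(a)=\int g_i\chi_a,\qquad[\alpha,\beta]=\sum_{a,b\in Y}\alpha(a)G_L(a,b)\beta(b).
\]
By \eqref{eq:bump} and \eqref{eq:twoscale},
\begin{equation}\label{eq:gamma}
|\gamma_i(a)|\le Cs^d\omega_1(a-z_i),\qquad\sum_a|\gamma_i(a)|\le C .
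\end{equation}
Let $\gamma_i^\near$ be the restriction of $\gamma_i$ to $B(z_i,R)$. Integrating the first equality of \eqref{eq:refine} against $g_i$ shows that $\sum_a\gamma_i(a)G_L(a,b)=\psi_i(b)$ for $b\in Y$. Hence $[\gamma_1,\gamma_2^\near]=[\gamma_1^\near,\gamma_2]=0$, and \eqref{eq:split} applies to $\gamma_1$ and $\gamma_2$.

\emph{The main term.} Integrating the double sum in \eqref{eq:refine} against $g_1(x)g_2(y)$ gives
\[
[\gamma_1,\gamma_2]=\iint\psi_1(x)J(x-y)\psi_2(y)\,dx\,dy-\iint g_1(x)G_{L\cup Y}(x,y)g_2(y)\,dx\,dy .
\]
Since $\mu R\le1$, the first term has absolute value at least $cR^{-(2d+1)}$ by \eqref{eq:J}. Lemma~\ref{lem:global} gives $|G_{L\cup Y}(x,y)|\le Cs\,\omega_s(x-y)$. So by \eqref{eq:twoscale} the second term has absolute value at most $Cs^{d+1}R^{-(2d+1)}$. For small $s$ we obtain
\begin{equation}\label{eq:main}
|[\gamma_1,\gamma_2]|\ge cR^{-(2d+1)},
\end{equation}
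with $c$ independent of $\delta$.

\emph{The far term.} Let $\|a-z_i\|>R$. If $a\in B(o,R/\delta)$, then $\dist(a,L)\le\delta R$. Otherwise $\|a-z_i\|\ge\|a-o\|/2\ge R/(2\delta)$ and $\dist(a,L)\le4\|a-z_i\|$. In both cases $\dist(a,L)\le8\delta\|a-z_i\|^2/R$. By Lemma~\ref{lem:diag} and \eqref{eq:gamma},
\[
\sum_a|\gamma_i^\far(a)|\sqrt{G_L(a,a)}\le C\sqrt{\delta/R}\sum_{\|a-z_i\|>R}s^d\|a-z_i\|^{-2d}\le C\sqrt\delta\,R^{-d-1/2}.
\]
By positive semi-definiteness, $|[\gamma_1^\far,\gamma_2^\far]|\le C\delta R^{-(2d+1)}$, with $C$ independent of $\delta$.

\emph{Conclusion.} For small $\delta$, \eqref{eq:split} and \eqref{eq:main} give $|[\gamma_1^\near,\gamma_2^\near]|\ge cR^{-(2d+1)}$. By \eqref{eq:gamma} there are grid points $a\in B(z_1,R)$ and $b\in B(z_2,R)$ with $|G_L(a,b)|\ge cR^{-(2d+1)}$. Both lie in $X_n$, and they are at least $2R>r$ apart. In the original units,
\[
\lambda|E_L(a,b)|\ge ch'(h'/R)^{2d+1}\ge ch(1+r/h)^{-(2d+1)}.
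\]
\qed

\section{Proofs of Theorem~\ref{th:lifted} and Corollary~\ref{cor:budget}}

\textbf{Theorem~\ref{th:lifted}.} Each round in Sec.~\ref{sec:lifted} deactivates at least $k$ points. So there are at most $n/k$ screens, which gives the bound on $l$. The cube $Q$ of a round has positive size since $k\ge2$. The set $2Q\cap\R^d$ is covered by $4^d$ cubes of half the size of $Q$, and by minimality each of them contains fewer than $k$ active points. Each point is deactivated at most once, so at most $2\cdot4^dkn+k^2$ pairs are corrected.

Let $(x,y)$ be an uncorrected pair. Consider the first round that deactivates one of the two points, say $x$. Then $x\in Q$ and $y\notin2Q$. The landmarks are $(\sqrt DR/t)$-dense in $2Q$, and $E_L\le1$ on the diagonal. Lemma~\ref{lem:screen} in dimension $D$ therefore gives
\begin{equation}\label{eq:eps2}
|E_L(x,y)|\le Ce^{-ct}\le\varepsilon^2
\end{equation}
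for all $\lambda$. This bound remains valid when further landmarks are added.

For the relative bound, add a grid that is $h$-dense in the $2\rho$-neighborhood of $X$ in $\R^D$, with $h=c\lambda$. It has $\cO((1+\rho/\lambda)^D)$ points. If this $c$ is small, the odd case of Theorem~\ref{th:decay} gives $|E_L|\le K^2$ on $X\times X$. The geometric mean of this bound and \eqref{eq:eps2} is $|E_L(x,y)|\le\varepsilon K(x,y)$.\qed

\textbf{Corollary~\ref{cor:budget}.} On the grid, all pairs closer than $c(k/n)^{1/d}$ are corrected, and no pair farther apart than $r=C(k/n)^{1/d}$ is. The lower bound in (a) is thus Theorem~\ref{th:lower}. For the upper bound, take a grid of at most $l$ landmarks that is $Cl^{-1/d}$-dense in the $2\sqrt d$-neighborhood of the unit cube, and apply Theorem~\ref{th:decay}.

For (b), first let $d$ be even and $L\subset\R^d$. Part (a) with $k=l=\lfloor cn\rfloor$ shows that a budget of at most $cn$ leaves an error of at least $cn^{-2-2/d}>n^{-4}$. On the other hand, $k=n$ gives zero error.

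Now allow $L\subset\R^D$. Cover $[0,1]^d$ by $\cO(n/k)$ cubes of side length $c(k/n)^{1/d}$, and give each a screen with $t=\lceil C\log n\rceil$. Every uncorrected pair has one point in some cube $Q$ and the other outside $2Q$. By Lemma~\ref{lem:screen} the error is at most $n^{-4}$, and $l=\cO((n/k)\log^Dn)$. Taking $k\asymp\sqrt n\log^{D/2}n$ gives the upper bound.

Conversely, let $k,l\le c_1\sqrt n$ for a small constant $c_1$. By a packing argument some grid point $x$ has $\dist(x,L)\ge cn^{-1/(2d)}$, with $c$ independent of $c_1$. It has an uncorrected partner $y$ within distance $r+s\le Cc_1^{1/d}n^{-1/(2d)}$. Lemma~\ref{lem:diag} in dimension $D$ gives $E_L(x,y)\ge cn^{-1/(2d)}>n^{-4}$.\qed

\section{Proof of Proposition~\ref{prop:sinkhorn}}

LCN-Sinkhorn solves the problem with cost $\bm C'=-\lambda\log\KL$, and $|\bm C'-\bm C|\le2\lambda\varepsilon$ entrywise. This bounds the change in the objective for every coupling, and hence the change in its minimum. The entrywise logarithm of $\bar{\bm P}/\bar{\bm P}_{\mathrm{LCN}}$ equals $(\bm C'-\bm C)/\lambda$ up to row and column terms, and the two plans have the same marginals. Pinsker's inequality, applied in both directions, gives
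\[
\|\bar{\bm P}-\bar{\bm P}_{\mathrm{LCN}}\|_1^2\le\big\langle\bar{\bm P}-\bar{\bm P}_{\mathrm{LCN}},(\bm C'-\bm C)/\lambda\big\rangle\le2\varepsilon\|\bar{\bm P}-\bar{\bm P}_{\mathrm{LCN}}\|_1 .
\]
\qed

\section{Proof of Theorem~\ref{th:negative}}\label{app:negative}

Choose units with $h=1$, so that $\mu$ is large. On the tube $\mathcal T=\{\zeta\in\mathbb C^d:\|\operatorname{Re}\zeta\|<\mu\}$ define the holomorphic function
\[
A(\zeta)=\sum_{v\in\Z^d}e^{-\mu\|v\|+\zeta\cdot v}.
\]
It is positive for real $\zeta$. By Poisson summation and \eqref{eq:fourier} it is also positive for imaginary $\zeta$. Hence $K(L,L)^{-1}$ is convolution with an exponentially decaying sequence whose transform is $1/A$. The averaged kernel
\[
N(z)=\int_{[0,1]^d}\KN(x+z,x)\,dx
\]
is the convolution of this sequence with two copies of $e^{-\mu\|z\|}$. So it decays exponentially, and for small $\operatorname{Re}\zeta$ its transform $\hat N(\zeta)=\int N(z)e^{\zeta\cdot z}dz$ satisfies
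\begin{equation}\label{eq:symbol}
A(\zeta)\hat N(\zeta)=\hat K(\zeta)^2 .
\end{equation}

\textbf{Positivity excludes zeros of $A$.} Suppose that $\KN(x,y)\ge0$ whenever $\|x-y\|>r$. Then $N\ge0$ outside $B(0,r)$. We use Landau's theorem: if the Laplace transform of a positive measure has a finite abscissa of convergence, then this real point is a singularity \citep[Ch.~II, \S5]{widder}.

Fix a real unit vector $e$, and apply the theorem to the image of $N\bm1_{\|z\|>r}\,dz$ under $z\mapsto e\cdot z$. The omitted part of $N$ has an entire transform. The function $u\mapsto\hat K(ue)^2/A(ue)$ is holomorphic near every real $u\in[0,\mu)$, so the abscissa is at least $\mu$. Thus the integral defining $\hat N$ converges absolutely on all of $\mathcal T$, and \eqref{eq:symbol} holds there. By \eqref{eq:fourier}, $\hat K$ has no zero in $\mathcal T$. Hence neither does $A$.

\textbf{A zero of $A$.} For real $\theta$ with $\|\theta\|<\mu$, the function
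\[
F(\theta)=A(\theta+i\pi e_2)=\sum_{v\in\Z^d}(-1)^{v_2}e^{-\mu\|v\|+\theta\cdot v}
\]
is real, and $F(0)>0$. It suffices to find $\theta$ with $F(\theta)<0$. We take $\theta=(\sqrt{\mu^2-\beta^2},\tau,0,\dots,0)$ with constants $0<\tau<\beta$, and write $v=(u,j)$ with $j\in\Z^{d-1}$.

For fixed $j$, the function $u\mapsto\exp(-\mu\sqrt{u^2+\|j\|^2}+\theta_1u)$ is unimodal with maximum $e^{-\beta\|j\|}$. Its integral over $\R$ is $2\mu\beta^{-2}\varphi(\beta\|j\|)$, where $\varphi(x)=x\mathsf K_1(x)$ and $\varphi(0)=1$. The sum of a nonnegative unimodal function over $\Z$ differs from its integral by at most its maximum. Therefore
\begin{equation}\label{eq:rows}
\Big|F(\theta)-\frac{2\mu}{\beta^2}S\Big|\le\sum_je^{-(\beta-\tau)\|j\|},\qquad S=\sum_j(-1)^{j_1}\varphi(\beta\|j\|)e^{\tau j_1}.
\end{equation}
Recall that $\varphi(x)\asymp\sqrt x\,e^{-x}$ for $x\ge1$. Define $\tau$ by $\varphi(\beta)e^\tau=2$. Then $e^{\tau-\beta}\asymp\beta^{-1/2}$, so $0<\tau<\beta$ for large $\beta$. The terms $j=0$ and $j=(1,0,\dots,0)$ contribute $1-2=-1$ to $S$. Every other term has absolute value at most
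\[
C\sqrt{\beta\|j\|}\,(C\beta^{-1/2})^{\|j\|}\,e^{-\tau(\|j\|-j_1)}.
\]
As $\beta\to\infty$, the remaining terms with $\|j\|=1$ tend to zero because of the last factor. The sum of the terms with $\|j\|\ge\sqrt2$ tends to zero because of the middle factor. We can thus fix $\beta=\beta(d)$ with $S\le-\frac12$.

Neither $S$ nor the error bound in \eqref{eq:rows} depends on $\mu$. Hence $F(\theta)<0$ for all sufficiently large $\mu$, and $A$ has a zero in $\mathcal T$. This contradiction proves the first claim. The second follows because projections onto increasing subspaces converge strongly, so the Nystr\"om kernels of $L\cap B(0,R)$ converge pointwise to that of $L$.\qed

\end{document}
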